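\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\numberwithin{equation}{section}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\x}{\mathbf x}
\newcommand{\ee}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bx}{Box}

\title{Strategyproof Facility Location with Prediction:\\ Dimension-Free Guarantees for the Maximum Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strategyproof (SP) mechanisms that place one facility to minimize the maximum cost, given an unreliable prediction of the optimal location. Chan, Lin and Wang showed that on the line a single deterministic SP mechanism, MinMaxP, combines consistency below $2$ with bounded robustness. We ask what this combination costs in general spaces.

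Our main result is a randomized SP mechanism that is $7/4$-consistent and $13/5$-robust in \emph{every unbounded metric space} and for any number of agents. Its consistency can be brought arbitrarily close to $1+2/\ee$. We also show that randomization is necessary for such dimension-free guarantees. In every finite-dimensional smooth and strictly convex normed space with at least three agents, a deterministic SP mechanism with consistency below $2$ and bounded robustness must run MinMaxP on each coordinate of a suitable basis, even without anonymity. Under the $p$-norm on $\mathbb R^m$, $2\le p<\infty$, its best possible robustness is exactly $1+m^{1/p}$ once there are more than $m$ agents. The case $m=2$ proves a conjecture of Chan, Lin and Wang. We obtain the exact value for $1<p<2$ as well.
\end{abstract}

\section{Introduction}

In strategic facility location, agents report points of a metric space and a mechanism chooses a site for a facility. Each agent wants the facility to be close to her, and the mechanism is strategyproof (SP) if lying never helps \cite{moulin,pt}. For the maximum cost, following a dictator gives a $2$-approximation in every metric space. This is hard to beat. Deterministic SP mechanisms cannot do better even on the line \cite{pt}, and randomized ones cannot gain a fixed constant over all trees \cite{alon} or over all Euclidean spaces \cite{hi}.

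A prediction of the optimal location offers a way past this barrier \cite{agrawal,xulu}. The aim is a ratio below $2$ when the prediction is right (\emph{consistency}) and a bounded ratio whatever the prediction is (\emph{robustness}). On the line, the MinMaxP mechanism of Agrawal et al.\ \cite{agrawal} moves the prediction to the nearest point of the interval spanned by the agents, and is $1$-consistent and $2$-robust. The main theorem of Chan, Lin and Wang \cite{clw} says that no other anonymous deterministic SP mechanism on the line has consistency $2-\epsilon$ and bounded robustness. They also conjecture that in the plane with the $p$-norm, $p\ge2$, such a mechanism cannot be better than $(1+2^{1/p})$-robust.

Running MinMaxP on each coordinate scales poorly: in $m$-dimensional Euclidean space its robustness is $1+\sqrt m$. Running it with probability $\epsilon$, and a dictatorship otherwise, guarantees consistency $2-\epsilon$ but still leaves a term $\epsilon\sqrt m$ in the robustness. In a general metric space there are no coordinates to use at all. We show that deterministic mechanisms cannot avoid this dependence on the dimension, and that randomized mechanisms can.

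\subsection{Our Contributions}

Let $n$ be the number of agents, $\eta$ the prediction error, and $\ell_m^p$ the space $\mathbb R^m$ with the $p$-norm.

\begin{itemize}
\item For every unbounded metric space, every $n$ and every $q\in[0,1)$, we give an anonymous randomized SP mechanism with approximation ratio
\[
2(1-q)+q\min\left\{\left(1+\frac2\ee\right)(1+\eta),\ \frac{13}5\right\}
\]
(Theorem~\ref{thm:rand}). At $q=0.95$ it is $7/4$-consistent and $13/5$-robust. The result covers all normed spaces, of finite or infinite dimension. We know of no earlier mechanism for this type of prediction with consistency $2-\Omega(1)$ and robustness $O(1)$ uniformly in $m$ and $n$, even in Euclidean space.

\item For every finite-dimensional smooth and strictly convex normed space, we characterize the deterministic SP mechanisms with consistency below $2$ and bounded robustness. They are exactly the Minimum Bounding Box mechanisms in bases for which the norm is monotone (Theorem~\ref{thm:char}). Anonymity is assumed only when $n=2$. In dimension one this is the theorem of \cite{clw}.

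\item For $\ell_m^p$ with $1<p<\infty$ and $n\ge m+1$, the best ratio of these deterministic mechanisms is exactly $1+\min(\eta,\Lambda_{m,p})$, where
\begin{equation}\label{eq:Lambda}
\Lambda_{m,p}=\begin{cases}m^{1/p},&p\ge2,\\[2pt]
\big(2^{p-1}\lfloor m/2\rfloor+(m\bmod 2)\big)^{1/p},&1<p<2\end{cases}
\end{equation}
(Theorem~\ref{thm:lp}). This proves the conjecture of \cite{clw} and extends it to all dimensions.
\end{itemize}

Thus, at consistency $7/4$, the optimal robustness in $\ell_m^p$ is $\Theta(m^{1/p})$ for deterministic mechanisms and at most $13/5$ for randomized ones.

\paragraph{Organization.} Section~\ref{sec:pre} fixes the model. Sections~\ref{sec:metric}, \ref{sec:norm} and \ref{sec:lp} treat unbounded metric spaces, normed spaces and $\ell_m^p$ spaces.

\subsection{Related Work}

\paragraph{Mechanism Design for Facility Location.}
Moulin \cite{moulin} characterized SP rules on the line. Kim and Roush \cite{kr} and Peters et al.\ \cite{pssb} obtained characterizations of anonymous rules in the Euclidean plane. Jia \cite{jia} recently characterized, in every Euclidean dimension, the unanimous anonymous SP rules that are translation-equivariant and have bounded individual influence. Our rules are not translation-equivariant once the prediction is fixed, and our norms need not be Euclidean. The bases in which coordinate-wise medians are SP were studied by Peters et al.\ \cite{pssa} and by Gershkov et al.\ \cite{gms}, who identified them through orthant-monotonicity and found all of them for $p$-norms. The same bases appear here, but we derive the coordinate-wise form of the mechanism instead of assuming it.

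For randomized mechanisms and the Euclidean maximum cost, Hastings and Ivkov \cite{hi}, improving on Gomes et al.\ \cite{gomes}, proved a lower bound of $2-\ee^{-\Theta(\sqrt m)}-O(n^{-2/(m-1)})$. Hence a dimension-free ratio of $7/4$ is impossible without a prediction, and a dimension-free robustness cannot be below $2$.

\paragraph{Learning-augmented Mechanism Design.}
Agrawal et al.\ \cite{agrawal} introduced Minimum Bounding Box and showed that its robustness $1+\sqrt2$ is optimal in the Euclidean plane among anonymous deterministic SP mechanisms with consistency below $2$. Chan et al.\ \cite{clw} analyzed it in $\ell_2^p$. Balkanski et al.\ \cite{bgs} found the optimal randomized trade-off on the line. They also gave a $1.67$-consistent, $2$-robust mechanism for the plane that uses a different prediction, namely the identities of the extreme agents. Barak \cite{barak} used random rotations to improve the trade-off for the sum of costs.

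\medskip
We borrow several techniques. Our mechanism uses Myerson's payment rule \cite{myerson} with payments that are burnt, in the spirit of Hartline and Roughgarden \cite{hr}. Penalizing all agents by displacing the facility is also the idea of the lifted mechanisms of \cite{gomes,nps}, which use an extra output dimension. Absorbing small incentive errors in a strictly truthful component follows Nissim et al.\ \cite{nst}. The characterization uses option sets \cite{bp}, joint deviations of co-located agents \cite{lswz}, and the standard distance argument for flow-invariant sets \cite{brezis}.

\section{Preliminaries}\label{sec:pre}

The agents $N=\{1,\dots,n\}$, $n\ge2$, have a location profile $\x=(x_1,\dots,x_n)$ in a metric space $(\mathcal M,d)$. A mechanism $f$ maps $\x$ and a prediction $\pi\in\mathcal M$ to a point of $\mathcal M$ or, if it is randomized, to a distribution over $\mathcal M$. An agent's cost is her expected distance to the facility. The mechanism is \emph{SP} if no agent can lower her cost by misreporting, whatever the prediction and the other reports are. It is \emph{anonymous} if permuting the reports has no effect, and \emph{unanimous} if it returns $x$ whenever all reports equal $x$.

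Write $\MC(\x,y)=\max_i d(x_i,y)$ and $r=\inf_y\MC(\x,y)$. The maximum cost of a distribution is the expectation of $\MC(\x,y)$. If $o$ is an optimal location, the \emph{prediction error} is $d(o,\pi)/r$. A mechanism has approximation ratio $\gamma(\eta)$ if its maximum cost is at most $\gamma(\eta)r$ whenever the error is at most $\eta$. It is \emph{$\alpha$-consistent} if its maximum cost is at most $\alpha r$ whenever $\pi$ is optimal, and \emph{$\beta$-robust} if its maximum cost is always at most $\beta r$. This is the model of \cite{agrawal,clw}. Bounded robustness implies unanimity, and any two agents are within distance $2r$.

\section{Unbounded Metric Spaces}\label{sec:metric}

In this section $\mathcal M$ is any metric space of infinite diameter, and $q\in[0,1)$ is a parameter.

The idea is to let a random agent propose her location, and to let the others shift probability from the proposal to the prediction. If shifting were free, a tiny change in the proposal could flip an agent's decision, and the proposer would exploit this. We therefore charge a toll with an increasing marginal price, so that the shifted probability varies slowly with the proposal. Since there is no money, the toll is collected from everybody by placing the facility very far away with very small probability.

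\subsection{A Randomized Mechanism}

For $t\in[0,1]$, define
\[
h(t)=\ee^{-2t/(1+t)},\qquad v(t)=\int_0^t\frac{h(u)}{1+u}\,du,\qquad \tau(t)=\int_0^t u\,v'(u)\,du,
\]
and let $H(t)=v(t)+\tau(t)=\int_0^th(u)\,du$. The function $v$ gives the shifted probability and $\tau$ gives the toll. Directly from the definitions, $0\le\tau(t)\le tv(t)$ and $0\le\tau'(t)\le\frac12$. Also $H$ is concave, because $h$ decreases.

\begin{lemma}\label{lem:fun}
For all $t\in[0,1]$:
\begin{enumerate}
\item[(a)] $th(t)-\tau(t)=1-v(t)-h(t)\ge0$, and in particular $v(t)<1$;
\item[(b)] $t(1-v(t))+\tau(t)\le2/\ee$;
\item[(c)] $2H(t)/(1+t)\le3/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $h'=-2h/(1+t)^2$. The functions $1-v+\tau$ and $(1+t)h$ both equal $1$ at $0$, and both have derivative $-(1-t)h/(1+t)$. So they coincide, and they decrease to $2/\ee$ at $t=1$. This gives the equality in (a). The function $1-v-h$ vanishes at $0$ and has derivative $(1-t)h/(1+t)^2\ge0$, which gives the inequality.

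The left side of (b) has derivative $1-v>0$, and its value at $1$ is $1-v(1)+\tau(1)=2/\ee$.

For (c), $h(t)=\ee^{-2}\ee^{2/(1+t)}$ is convex, so the trapezoid rule gives $H(1)\le(1+2\ee^{-2/3}+\ee^{-1})/4<3/5$. Then $(1+t)h(t)\ge2/\ee>H(t)$, so $2H(t)/(1+t)$ is increasing and is at most $H(1)$.
\end{proof}

Given $\x$ and $\pi$, define for each agent $i$
\[
\rho_i=d(x_i,\pi),\qquad s_i=\max\Big\{0,\ \max_{j\ne i}\big(d(x_j,x_i)-d(x_j,\pi)\big)\Big\}.
\]
Thus $s_i$ is the most that any agent gains when $\pi$ replaces $x_i$. The triangle inequality gives $0\le s_i\le\rho_i$. Let $t_i=s_i/\rho_i$, with $t_i=0$ if $\rho_i=0$, and put
\[
v_i=q\,v(t_i),\qquad T_i=q\,\rho_i\,\tau(t_i),\qquad R=\max_i\rho_i=\MC(\x,\pi).
\]

Let $L=3n/(1-q)$. For each integer $k$ fix a point $b_k$, independent of the reports, with
\[
D_k:=d(b_k,\pi)\ge2^{k+2}L.
\]
This is the only place where unboundedness is used. If $R>0$, write $R=(1-\lambda)2^k+\lambda2^{k+1}$ with $k\in\mathbb Z$ and $\lambda\in[0,1)$. Set $\omega_k(R)=1-\lambda$ and $\omega_{k+1}(R)=\lambda$, and let all other weights be zero.

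\begin{mechanism}[Tolled Veto]\label{mec:toll}
If $R=0$, return $\pi$. Otherwise draw an agent $i$ uniformly at random. Return $x_i$ with probability $1-v_i$, each $b_k$ with probability $\omega_k(R)T_i/D_k$, and $\pi$ with the remaining probability.
\end{mechanism}

The remaining probability is nonnegative, because $T_i\le v_is_i\le v_iR\le v_iD_k$ whenever $\omega_k(R)>0$. Conditional on $i$, the expected distance from a point $z$ to the facility is
\begin{equation}\label{eq:cost}
C_i(z)+T_i\,G_z(R),
\end{equation}
where
\[
C_i(z)=(1-v_i)\,d(z,x_i)+v_i\,d(z,\pi)+T_i,\qquad
G_z(R)=\sum_k\omega_k(R)\left(\frac{d(z,b_k)-d(z,\pi)}{D_k}-1\right).
\]
With $G_z(0)=0$, this also holds when $R=0$. The term $C_i(z)$ is what the cost would be if the toll were money, and the other term is the error of simulating it.

In the next two lemmas, agent $j$ with true location $z=x_j$ reports $\tilde z$ instead, and $\delta=d(z,\tilde z)$. A tilde marks quantities computed after this misreport.

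\begin{lemma}\label{lem:ideal}
We have $\tilde C_i(z)\ge C_i(z)$ for $i\ne j$, and $\tilde C_j(z)\ge C_j(z)+(1-q)\delta$.
\end{lemma}

\begin{proof}
\textbf{Case 1}: $i\ne j$. If $\rho_i=0$, nothing changes. Otherwise let $a=(d(z,x_i)-d(z,\pi))/\rho_i$, and let $t^\circ\ge0$ be the value of $t_i$ computed without agent $j$. Then $t_i=\max(t^\circ,a)$ and $\tilde t_i\ge t^\circ$, and
\[
\tilde C_i(z)-C_i(z)=q\rho_i\int_{t_i}^{\tilde t_i}(u-a)\,v'(u)\,du.
\]
If $\tilde t_i\ge t_i$, the integrand is nonnegative. If $\tilde t_i<t_i$, then $t_i=a$, so the integrand is nonpositive and the limits are reversed. Either way the integral is nonnegative.

\textbf{Case 2}: $i=j$. We drop the subscript from $s,\rho,t$, and write $\tilde h,\tilde v,\tilde\tau$ for $h(\tilde t),v(\tilde t),\tau(\tilde t)$. Both $s$ and $\rho$ are $1$-Lipschitz in the proposer's report, so $|s-\tilde s|\le\delta$ and $|\rho-\tilde\rho|\le\delta$. Using the concavity of $H$, then $s=\rho t$ and $\tilde s=\tilde\rho\tilde t$, and then Lemma~\ref{lem:fun}(a), we get
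\begin{align*}
\rho H(t)&\le\rho(\tilde v+\tilde\tau)+\tilde h\,\rho\,(t-\tilde t)\\
&=\rho\tilde v+\tilde\rho\tilde\tau+\tilde h\,(s-\tilde s)+(\tilde t\tilde h-\tilde\tau)(\tilde\rho-\rho)\\
&\le\rho\tilde v+\tilde\rho\tilde\tau+(1-\tilde v)\delta.
\end{align*}
Now $C_j(z)=q\rho H(t)$ and $\tilde C_j(z)=(1-q\tilde v)\delta+q\rho\tilde v+q\tilde\rho\tilde\tau$. Hence
\[
\tilde C_j(z)-C_j(z)\ge(1-q\tilde v)\delta-q(1-\tilde v)\delta=(1-q)\delta.\qedhere
\]
\end{proof}

For exact strategyproofness, a small simulation error is not enough. Its change must be small relative to the size of the lie.

\begin{lemma}\label{lem:error}
If $R>0$, then $|\tilde T_i\,G_z(\tilde R)-T_i\,G_z(R)|\le3\delta/L$ for every $i$.
\end{lemma}

\begin{proof}
The map $(s,\rho)\mapsto\rho\,\tau(s/\rho)$ is continuous on the cone $0\le s\le\rho$. Its partial derivatives $\tau'(t)$ and $\tau(t)-t\tau'(t)$ have absolute value at most $\frac12$. If $i=j$, then $s_i$ and $\rho_i$ each change by at most $\delta$. If $i\ne j$, then $\rho_i$ is fixed and $s_i$ changes by at most $2\delta$. In both cases $|\tilde T_i-T_i|\le\delta$. Moreover, $|\tilde R-R|\le\delta$ and $\tilde T_i\le\tilde R$.

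Since $z$ belongs to the true profile, $d(z,\pi)\le R$. The triangle inequality then gives
\[
0\ge G_z(2^k)\ge-\frac{2d(z,\pi)}{D_k}\ge-\frac{R}{2^{k+1}L}\qquad\text{for all }k.
\]
The function $G_z$ is affine on each interval $[2^k,2^{k+1}]$. So for $u$ in this interval, $|G_z(u)|\le R/(2^{k+1}L)\le R/(Lu)$, and the slope has absolute value at most $R/(2^{2k+1}L)\le2R/(Lu^2)$. It follows that $|G_z(R)|\le1/L$ and, if $\tilde R>0$,
\[
|G_z(\tilde R)-G_z(R)|\le\frac{2R}L\left|\frac1R-\frac1{\tilde R}\right|\le\frac{2\delta}{L\tilde R}.
\]
If $\tilde R=0$, then $\tilde T_i=0$. In either case,
\[
|\tilde T_iG_z(\tilde R)-T_iG_z(R)|\le\tilde T_i\,|G_z(\tilde R)-G_z(R)|+|\tilde T_i-T_i|\,|G_z(R)|\le\frac{2\delta}L+\frac\delta L.\qedhere
\]
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:rand}
In every unbounded metric space, for every $n$ and every $q\in[0,1)$, Mechanism~\ref{mec:toll} is anonymous and SP, and has approximation ratio
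\[
2(1-q)+q\min\left\{\left(1+\frac2\ee\right)(1+\eta),\ \frac{13}5\right\}.
\]
It is $\big(2-(1-\frac2\ee)q\big)$-consistent and $\big(2+\frac35q\big)$-robust. In particular, for $q=0.95$ it is $7/4$-consistent and $13/5$-robust.
\end{theorem}

\begin{proof}
Anonymity is clear. If $R=0$, every agent has cost $0$ and cannot gain. Otherwise, average \eqref{eq:cost} over $i$. By Lemmas~\ref{lem:ideal} and \ref{lem:error}, a misreport at distance $\delta$ increases the agent's cost by at least $(1-q)\delta/n-3\delta/L=0$. So the mechanism is SP.

For the ratio, condition on $i$ and abbreviate $M=\MC(\x,x_i)$, $\rho=\rho_i$, $s=s_i$ and $t=t_i$. We have $M\le2r$. Since $\MC(\x,b_k)\le R+D_k$, the expected maximum cost is at most
\[
(1-v_i)M+v_iR+T_i=(1-q)M+qB,\qquad\text{where }B=(1-v(t))M+v(t)R+\rho\,\tau(t).
\]
It remains to bound $B$ in two ways.

First, $M\le R+s$ by the definition of $s$. By Lemma~\ref{lem:fun}(b) and $\rho\le R\le(1+\eta)r$,
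\[
B\le R+\rho\big(t(1-v(t))+\tau(t)\big)\le\left(1+\frac2\ee\right)(1+\eta)\,r.
\]

Second, we show $B\le13r/5$ for every prediction. If $s=0$, then $B=M\le2r$. Otherwise the agent $j$ attaining $s$ has $d(x_j,\pi)=d(x_j,x_i)-s\le2r-t\rho$. Every agent is within $2r$ of both $x_i$ and $x_j$, so $R\le2r+\min(\rho,\,2r-t\rho)$. Hence
\[
B\le2r+v(t)\min(\rho,\,2r-t\rho)+\rho\,\tau(t).
\]
For fixed $t$, the right side is nondecreasing in $\rho$ up to $\rho=2r/(1+t)$. Beyond that point it is nonincreasing, because $\tau(t)\le tv(t)$. So $B\le2r+2rH(t)/(1+t)\le13r/5$ by Lemma~\ref{lem:fun}(c).

Finally, $2-0.95\,(1-2/\ee)<1.749$.
\end{proof}

As $q\to1$, the consistency tends to $1+2/\ee\approx1.736$. For small $q$ the mechanism is $(2-\epsilon)$-consistent and $(2+O(\epsilon))$-robust, so its robustness is within $O(\epsilon)$ of the best dimension-free value \cite{hi}.

\section{Normed Spaces}\label{sec:norm}

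We turn to deterministic mechanisms. Let $\mathcal M=\mathbb R^m$ carry a norm that is \emph{smooth} (differentiable away from $0$) and \emph{strictly convex} (its unit sphere contains no segment). Let $Jx$ be the gradient of the norm at $x\ne0$, and put $J0=0$. We use the following standard facts. The map $J$ is continuous away from $0$ and injective on the unit sphere. It satisfies $J(\lambda x)=\sgn(\lambda)Jx$, $\ip{Jx}{x}=\|x\|$ and $\ip{Jx}{y}\le\|y\|$. Every linear functional is a nonnegative multiple of some $Jx$. For $u\ne0$,
\begin{equation}\label{eq:first}
\ip{Jx}{u}\le0\ \Rightarrow\ \|x-u\|>\|x\|,\qquad
\ip{Jx}{u}>0\ \Rightarrow\ \|x-\lambda u\|<\|x\|\ \text{ for small }\lambda>0.
\end{equation}
A set $Y\ni w$ is \emph{star-shaped about $w$} if it contains the segment $[w,u]$ for every $u\in Y$. For such a set, \eqref{eq:first} gives
\begin{equation}\label{eq:near}
w\text{ is a nearest point of $Y$ to }x\iff\ip{J(x-w)}{u-w}\le0\ \text{ for all }u\in Y,
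\end{equation}
and in that case $w$ is the only nearest point.

Given a basis $E=(e_1,\dots,e_m)$ of unit vectors, write $y=\sum_jy^je_j$. We call $E$ \emph{monotone} if
\[
\sgn\ip{Jy}{e_j}=\sgn y^j\qquad\text{for all $y$ and $j$.}
\]
This is the orthant-monotonicity of \cite{gms}: the norm strictly increases when one coordinate moves away from zero. In a monotone basis $\ip{Je_j}{y}=y^j$, so $|y^j|\le\|y\|$. Let $\Lambda(E)\le m$ be the largest norm of a vector $\pm e_1\pm\dots\pm e_m$.

\subsection{Deterministic Mechanisms}

\begin{mechanism}[Minimum Bounding Box \cite{agrawal}, in a monotone basis $E$]\label{mec:box}
Return the point $y$ with $y^j=\max\big(\min_ix_i^j,\ \min(\max_ix_i^j,\ \pi^j)\big)$ for every $j$.
\end{mechanism}

The planar analysis of \cite{agrawal,clw} extends as follows.

\begin{proposition}\label{prop:box}
Mechanism~\ref{mec:box} is SP and has approximation ratio $1+\min(\eta,\Lambda(E))$. If $n\ge m+1$, this ratio is attained for every $\pi$ and every $\eta\ge0$.
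\end{proposition}

\begin{proof}
If $y^j\ne x_i^j$, a misreport by agent $i$ can only move $y^j$ farther from $x_i^j$ on the same side. Monotonicity of the basis then gives SP.

An optimal location $o$ lies in the bounding box of the agents, since otherwise moving one coordinate would bring it closer to all of them. So $y^j$ lies between $o^j$ and $\pi^j$, and $\|y-o\|\le\|\pi-o\|\le\eta r$. Also $|y^j-o^j|\le\max_i|x_i^j-o^j|\le r$, so $\|y-o\|\le\Lambda(E)r$ by convexity. The ratio follows from $\MC(\x,y)\le r+\|y-o\|$.

For tightness, flip signs in $E$ so that $u=(e_1+\dots+e_m)/\Lambda(E)$ is a unit vector. Put $o=\pi-\eta u$, and let the agents occupy the points $o+e_1,\dots,o+e_m$ and $o-u$. Consider $z\ne0$. If $z^j\le0$ for some $j$, then $\|e_j-z\|>1$ by \eqref{eq:first}, and otherwise $\|u+z\|>1$. So $o$ is the unique optimum, $r=1$, and the error is $\eta$. The output is $o+\min(\eta,\Lambda(E))u$, at distance $1+\min(\eta,\Lambda(E))$ from $o-u$.
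\end{proof}

\subsection{Characterizations}

We begin with two agents. Let $g(x,y)$ be any deterministic unanimous SP rule, with option sets
\[
A_1(y)=\{g(x,y):x\in\mathbb R^m\},\qquad A_2(x)=\{g(x,y):y\in\mathbb R^m\}.
\]
By SP, $g(x,y)$ is a nearest point of $A_1(y)$ to $x$ and of $A_2(x)$ to $y$. Hence $g(w,y)=w$ for every $w$ in the closure of $A_1(y)$. So $A_1(y)$ is closed, equals $\{w:g(w,y)=w\}$, and contains $y$. The symmetric statements hold for $A_2$.

\begin{lemma}\label{lem:two}
The following statements hold, also with $A_1$ and $A_2$ exchanged.
\begin{enumerate}
\item[(a)] $A_1(y)$ is star-shaped about $y$.
\item[(b)] $w\in A_1(y)$ if and only if $\ip{J(y-w)}{u-w}\le0$ for all $u\in A_2(w)$. In particular, for fixed $w$, membership depends only on the direction of $y-w$.
\item[(c)] If $w\in A_1(y)$, then $A_1(w)\subseteq A_1(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $y$ and write $z^*=g(z,y)$. We first make an observation. Suppose that $w\in A_1(y)$ and that a point $u$ satisfies
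\begin{equation}\label{eq:flow}
\ip{J(z-z^*)}{u-z}\le0\qquad\text{for all }z\in[w,u)\setminus A_1(y).
\end{equation}
Then $[w,u]\subseteq A_1(y)$. Indeed, the distance from $z=w+\lambda(u-w)$ to $A_1(y)$ is continuous in $\lambda$ and vanishes at $\lambda=0$. Wherever it is positive and $\lambda<1$, comparison with the distance to the fixed point $z^*$ bounds its upper right derivative by $\ip{J(z-z^*)}{u-w}\le0$. So it vanishes on all of $[0,1]$.

(a) Take $z\notin A_1(y)$, and suppose first that $z^*\ne y$. The point $z^*$ is a nearest point of $A_2(z)$ to $y$. By strict convexity, it is the only nearest point to any $y'\in[z^*,y)$, so $g(z,y')=z^*$. Since $y'\in A_1(y')$, we get $\|z-y'\|\ge\|z-z^*\|$ for all such $y'$. By \eqref{eq:first}, $\ip{J(z-z^*)}{y-z^*}\le0$, which is also true if $z^*=y$. Subtracting $\|z-z^*\|$ gives \eqref{eq:flow} with $u=y$, for any $w\in A_1(y)$.

(b) We have $w\in A_1(y)$ exactly when $g(w,y)=w$. The point $g(w,y)$ is a nearest point of $A_2(w)$ to $y$, and this set is star-shaped about $w$ by (a). Apply \eqref{eq:near}.

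(c) Let $u\in A_1(w)$ and $z\in[w,u)\setminus A_1(y)$. By (b), $u\in A_1(z)$. Put $z^+=2z-z^*$. Since $z^*\in A_2(z)$, part (b) gives $z^*\in A_2(z^+)$, and then (a) gives $z\in A_2(z^+)$. Applying (b) to this last membership yields $\ip{J(z^+-z)}{u-z}\le0$. This is \eqref{eq:flow}, so $u\in A_1(y)$.
\end{proof}

For the next two lemmas, let $f$ be deterministic, SP, unanimous and $(2-\epsilon)$-consistent, and assume that $n\ge3$ or that $f$ is anonymous. Fix the prediction, take it as the origin, and omit it from the notation.

For a nonempty proper subset $S$ of $N$, with complement $\bar S$, let $g_S(x,y)$ be the output when $S$ reports $x$ and $\bar S$ reports $y$. If the members of $S$ switch from $x$ to $x'$ one at a time, no step brings the facility closer to $x$. The same holds for $\bar S$, so $g_S$ is a unanimous two-agent SP rule. Its option sets are $A_S(y)=\{g_S(x,y):x\in\mathbb R^m\}$ and $A_{\bar S}(x)$.

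By SP, replacing a report by the current output does not change the output. Doing this for all agents but $i$ shows that
\begin{equation}\label{eq:in}
f(\x)\in A_{N\setminus\{i\}}(x_i)\qquad\text{for all $\x$ and $i$.}
\end{equation}

\begin{lemma}\label{lem:veto}
Each $A_S(y)$ contains $0$ and is star-shaped about $0$, and each nonzero $w\in A_S(y)$ satisfies $\|y-w\|<\|y\|$. Moreover, the condition $g_S(x,y)=0$ does not depend on $S$ and is symmetric in $x$ and $y$.
\end{lemma}

\begin{proof}
Suppose $w=g_S(0,y)\ne0$. Then $w\in A_{\bar S}(0)$, so $w\in A_{\bar S}(-w)$ by Lemma~\ref{lem:two}(b). That is, $g_S(-w,w)=w$. On this profile the prediction is correct and the ratio is $2$, a contradiction. Hence $0\in A_S(y)$ for all $S$ and $y$.

Let $w\in A_S(y)$. Lemma~\ref{lem:two}(a,c) gives $[0,w]\subseteq A_S(w)\subseteq A_S(y)$. Also, $w$ is the only nearest point of $A_{\bar S}(w)$ to $y$, and that set contains $0$. So $\|y-w\|<\|y\|$ if $w\ne0$.

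Since $g_S(x,y)=g_{\bar S}(y,x)$, symmetry follows from independence of $S$. For $n=2$, independence follows from anonymity. Let $n\ge3$, and suppose that $f(\x)=0$ and $x_i=x_j$ for some $i\ne j$. If agent $i$ could obtain an output $w\ne0$, then $w\in A_{N\setminus\{j\}}(x_j)$ by \eqref{eq:in}, so she would prefer $w$ to $0$. Thus the output stays $0$ whatever she reports. Consequently, $g_S(x,y)=0$ is preserved when an agent moves from a group of size at least two to the other group. Such moves connect all nonempty proper subsets of $N$: each subset is connected to a singleton, and $\{i\}$ is connected to $\{j\}$ through $\{i,j\}$.
\end{proof}

Say that $x$ and $y$ \emph{cancel} if $g_S(x,y)=0$. Let $K(y)$ be the closed convex cone generated by $A_S(y)$. By Lemma~\ref{lem:veto} and \eqref{eq:near},
\begin{equation}\label{eq:cancel}
x\text{ and }y\text{ cancel}\iff Jx\le0\text{ on }K(y)\iff Jy\le0\text{ on }K(x).
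\end{equation}
A closed convex cone is determined by the functionals that are nonpositive on it, so $K(y)$ does not depend on $S$. We have $y\in K(y)$, and $Jy\ge0$ on $K(y)$ by Lemma~\ref{lem:veto} and \eqref{eq:first}. Applying Lemma~\ref{lem:two}(c) to $w=g_S(x,y)\in A_S(y)\cap A_{\bar S}(x)$ gives:
\begin{equation}\label{eq:meet}
\text{if $x$ and $y$ do not cancel, then }K(w)\subseteq K(x)\cap K(y)\text{ for some }w\ne0.
\end{equation}
These properties alone produce the coordinate system.

\begin{lemma}\label{lem:basis}
There is a monotone basis such that, for every $y$, the cone $K(y)$ is generated by the vectors $\sgn(y^j)e_j$, $1\le j\le m$.
\end{lemma}

\begin{proof}
Call a unit vector $u$ an \emph{axis} if $K(u)=\{\lambda u:\lambda\ge0\}$.

\textbf{Step 1}: \emph{if $y\ne0$, then $K(y)$ contains an axis.} Let $z_1,z_2,\dots$ be dense in $\mathbb R^m$, and put $y_0=y$. If $z_k$ and $y_{k-1}$ cancel, put $y_k=y_{k-1}$. Otherwise use \eqref{eq:meet} to choose $y_k\ne0$ with $K(y_k)\subseteq K(z_k)\cap K(y_{k-1})$. The cones $K(y_k)$ are nested, and $Jz_k$ does not take both signs on $K(y_k)$.

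Let $u$ be a limit point of $y_k/\|y_k\|$. If $x$ cancels $y_k$, then it cancels every later $y_l$, so $Jy_l\le0$ on $K(x)$. By continuity $Ju\le0$ on $K(x)$, so $x$ cancels $u$. By \eqref{eq:cancel}, it follows that $K(u)\subseteq K(y_k)$ for all $k$. Suppose $K(u)$ contains a vector $u'$ outside the ray of $u$. Then $\ip{Jx}{u}>0>\ip{Jx}{u'}$ on a nonempty open set of points $x$. This set contains some $z_k$, a contradiction. So $u$ is an axis, and $u\in K(y)$.

\textbf{Step 2}: \emph{an axis $u$ lies in $K(y)$ if and only if $\ip{Jy}{u}>0$.} By \eqref{eq:cancel}, the inequality says that $u$ and $y$ do not cancel. If $u\in K(y)$, they do not cancel, because $\ip{Ju}{u}>0$. Conversely, if they do not cancel, \eqref{eq:meet} gives a nonzero vector in $K(u)\cap K(y)$, so $u\in K(y)$.

In particular, distinct axes satisfy $\ip{Ju}{u'}\le0$, so $\|u-u'\|\ge\ip{Ju}{u-u'}\ge1$. Hence there are finitely many axes.

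\textbf{Step 3}: \emph{$K(y)$ is generated by the axes it contains.} These axes generate a closed cone. If it is smaller than $K(y)$, some $Jx$ is nonpositive on all of them and positive somewhere on $K(y)$. Then $x$ and $y$ do not cancel, so \eqref{eq:meet} and Step~1 give an axis $u\in K(x)\cap K(y)$. Step~2 gives $\ip{Jx}{u}>0$, a contradiction.

\textbf{Step 4}: \emph{the axes form a basis together with its negative.} Fix an axis $u$. Let $P$ be the kernel of $Ju$, and let $U$ be the set of axes in $P$. The functional $Ju$ is negative on every axis outside $U\cup\{u\}$. Take $z\in P$ and a small $\lambda>0$. By Step~2 and continuity, all axes in $K(u+\lambda z)$ belong to $U\cup\{u\}$. So by Step~3, $u+\lambda z$ is a nonnegative combination of $U\cup\{u\}$. Since $\mathbb R^m=\mathbb Ru\oplus P$, the set $U$ generates $P$ as a cone.

If $u'\notin U$ is an axis, then $Ju'\le0$ on $U$, so $Ju'$ vanishes on $P$. Hence $Ju'=\pm Ju$ and $u'=\pm u$. Steps~1 and~2 with $y=-u$ give an axis on which $Ju$ is negative, so $-u$ is an axis. The axes can therefore be listed as $\pm e_1,\pm e_2,\dots$ with $\ip{Je_i}{e_j}=0$ for $i\ne j$. This makes the $e_j$ linearly independent, and they span $\mathbb R^m$ by Step~3.

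Finally, $K(y)$ is generated by the vectors $\sgn\ip{Jy}{e_j}\,e_j$, and it contains $y$. So $\sgn\ip{Jy}{e_j}=\sgn y^j$ whenever $y^j\ne0$. If $y^j=0$ and $y\ne0$, perturbing $y$ by $\pm\lambda e_j$ and using continuity gives $\ip{Jy}{e_j}=0$.
\end{proof}

\begin{theorem}\label{thm:char}
Consider a finite-dimensional smooth and strictly convex normed space, and let $\epsilon\in(0,1]$. Let $f$ be a deterministic mechanism, assumed anonymous if $n=2$. Then $f$ is SP and $(2-\epsilon)$-consistent with bounded robustness if and only if, for every $\pi$, the rule $f(\cdot,\pi)$ is Minimum Bounding Box in some monotone basis $E_\pi$.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:box} and $\Lambda(E_\pi)\le m$. For necessity, take $\pi$ as the origin and use the basis of Lemma~\ref{lem:basis}. Let $\Bx(y)$ be the set of points $w$ such that each $w^j$ lies between $0$ and $y^j$.

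We first show that $A_S(y)\subseteq\Bx(y)$. Let $w\in A_S(y)$. Since $w\in K(y)$, each $w^j$ is zero or has the sign of $y^j$. It remains to bound $|w^j|$, and by symmetry we may assume $y^j>0$. For $\lambda>y^j$, the set $A_{\bar S}(\lambda e_j)$ contains $[0,\lambda e_j]$ and lies in the ray of $e_j$. Its only nearest point to $y$ is $y^je_j$, so $g_S(\lambda e_j,y)=y^je_j$. Strategyproofness for $S$ gives $\|\lambda e_j-w\|\ge\lambda-y^j$. As $\lambda\to\infty$, we have $\|\lambda e_j-w\|-\lambda\to-\ip{Je_j}{w}=-w^j$. Hence $w^j\le y^j$.

By \eqref{eq:in}, the output on any profile therefore lies in the box of every report. Fix $\x$, and let $y$ be the output of Mechanism~\ref{mec:box}. Then $\bigcap_i\Bx(x_i)=\Bx(y)$, and by monotonicity $y$ is the only nearest point of $\Bx(y)$ to each $x_i$.

Start with all agents at $y$, where the output is $y$, and move them to $x_1,\dots,x_n$ one at a time. Every output along the way lies in $\Bx(y)$, because either some agent still reports $y$ or the profile is $\x$. If the output is $y$ before agent $i$ moves, then by SP the new output is at least as close to $x_i$ as $y$ is, so it equals $y$. Thus $f(\x)=y$.
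\end{proof}

\section{$\ell_m^p$ Spaces}\label{sec:lp}

For $1<p<\infty$ the $p$-norm is smooth and strictly convex, so it remains to minimize $\Lambda(E)$. The monotone bases of $\ell_m^p$ were determined in \cite{gms}. We include a short derivation of the part we need.

\begin{lemma}\label{lem:lp}
The minimum of $\Lambda(E)$ over the monotone bases of $\ell_m^p$ is the number $\Lambda_{m,p}$ in \eqref{eq:Lambda}.
\end{lemma}

\begin{proof}
For $p=2$, the monotone bases are the orthonormal ones, and $\Lambda(E)=\sqrt m$. Let $p\ne2$, and let $\mathbf 1_k$ denote the standard unit vectors. In standard coordinates, $Jy$ is a positive multiple of $(\sgn(y_k)|y_k|^{p-1})_k$.

Let $a$ belong to a monotone basis, so that $\ip{Ja}{y}=0$ implies $\ip{Jy}{a}=0$. By reflecting coordinates, assume $a\ge0$. For distinct $k,l$ in the support of $a$, take $y=a_k^{1-p}\mathbf 1_k-a_l^{1-p}\mathbf 1_l$. This gives $a_k^{1-(p-1)^2}=a_l^{1-(p-1)^2}$, so $a_k=a_l$. If the support contained a third index $l'$, then $y=\mathbf 1_k+\mathbf 1_l-2\cdot\mathbf 1_{l'}$ would give $2=2^{p-1}$, which is false.

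So each basis vector has the form $\pm\mathbf 1_k$ or $2^{-1/p}(\pm\mathbf 1_k\pm\mathbf 1_l)$. For such a vector $Ja$ is parallel to $a$, so the basis is orthogonal in the Euclidean sense, and any two supports are equal or disjoint. Up to signs, the basis therefore consists of $c$ pairs $2^{-1/p}(\mathbf 1_k\pm\mathbf 1_l)$ on disjoint pairs of indices and the $m-2c$ remaining standard vectors, for some $0\le c\le\lfloor m/2\rfloor$.

Conversely, in each such basis the norm is invariant under changing the sign of one coordinate. With strict convexity, this makes the basis monotone. Finally, $\Lambda(E)^p=m-2c+2^{p-1}c$. This is smallest at $c=0$ when $p>2$, and at $c=\lfloor m/2\rfloor$ when $p<2$.
\end{proof}

\begin{theorem}\label{thm:lp}
Let $1<p<\infty$, $n\ge m+1$ and $\epsilon\in(0,1]$, and assume anonymity if $n=2$. Among deterministic SP mechanisms in $\ell_m^p$ with $(2-\epsilon)$-consistency and bounded robustness, the best approximation ratio is $1+\min(\eta,\Lambda_{m,p})$ for every $\eta\ge0$, and one mechanism attains it for all $\eta$. In particular, the best robustness is $1+\Lambda_{m,p}$.
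\end{theorem}

\begin{proof}
Fix any prediction $\pi$. By Theorem~\ref{thm:char}, the mechanism is Minimum Bounding Box in a monotone basis $E_\pi$, and $\Lambda(E_\pi)\ge\Lambda_{m,p}$ by Lemma~\ref{lem:lp}. The tight instances of Proposition~\ref{prop:box} give the lower bound. The same proposition, applied to a minimizing basis, gives the upper bound.
\end{proof}

For $m=2$, $p\ge2$ and $n\ge3$, the best robustness is $1+2^{1/p}$, as conjectured in \cite{clw}. For $m=2$ and $1<p<2$, the diagonal basis is better than the standard one and gives $1+2^{1-1/p}$.

\section{Conclusion}

The uniqueness of MinMaxP extends from the line to all finite-dimensional smooth and strictly convex normed spaces, and in $\ell_m^p$ it forces a robustness that grows with the dimension. Randomization removes this dependence in every unbounded metric space.

Several questions remain. We do not claim that the constants $1+2/\ee$ and $13/5$ are optimal, and we do not know whether consistency close to $1$ is compatible with dimension-free robustness. The guarantees of Mechanism~\ref{mec:toll} hold in expectation, as the model prescribes, and they rely on rare outcomes far from all agents. It would be interesting to know whether such outcomes can be avoided, which matters for bounded networks. On the deterministic side, our characterization does not cover $p=1$, $p=\infty$, or non-anonymous mechanisms for two agents.

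\end{document}
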